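\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\title{On the Nearest Neighbor Rule in\\ Minor-Closed Classes of Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\small
We study the nearest neighbor rule on traveling salesman instances whose $n$ cities
are the vertices of a connected graph with arbitrary positive edge lengths.
We prove that on every minor-closed class of graphs its approximation ratio is
bounded, or $(\frac14+o(1))\log_2 n$, or $(\frac12+o(1))\log_2 n$.
Two families of graphs, the combs and the suns, decide which case occurs.
In particular, the constant for trees is $\frac14$, and no choice of edge lengths improves
the ladder instances of Hougardy and Wilde by more than an additive constant.
\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule; approximation ratio; graph minors}

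\section{Introduction}

The \emph{traveling salesman problem} (TSP) is the task of finding a shortest closed tour
through $n$ given cities. In this paper an instance is a connected simple graph $G$ with positive
edge lengths. Every vertex is a city, and $d(u,v)$ denotes the shortest path distance in $G$.
Complete graphs yield all \emph{metric} instances, and unit edge lengths yield the
\emph{graphic} instances.

The \emph{nearest neighbor rule} (NNR) begins in any city and repeatedly makes a \emph{step} to
a closest unvisited city. If there are several, any of them may be chosen.
When no city is left it returns to its start, and the result is an \emph{NNR tour}.
For a class $\mathcal G$ of graphs the \emph{approximation ratio} $\rho_{\mathcal G}(n)$ is the supremum
of the length of an NNR tour divided by the length of an optimum tour. The supremum is taken over all
connected graphs in $\mathcal G$ with at least two and at most $n$ vertices, all positive edge lengths,
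and all NNR tours. A class is \emph{minor-closed} if it is closed under taking subgraphs and
contracting edges. We write $\log$ for the binary and $\ln$ for the natural logarithm.

\subsection{Known Results}

The upper bound $\frac12\lceil\log n\rceil+\frac12$ of Rosenkrantz, Stearns, and Lewis~\cite{RSL}
holds for all metric instances. The same authors gave examples with ratio about $\frac13\log n$.
Hurkens and Woeginger~\cite{HuW} obtained $\frac14\log n$ on chains of triangles.
Hougardy and Wilde~\cite{HoW} obtained $\frac14\log n-O(1)$ on \emph{ladders}, i.e., grids with two rows,
with unit edge lengths. Pritchard~\cite{Pri} reached $(\frac12-o(1))\log n$ with his layered ring graphs,
which settles the leading constant for the class of all graphs.
Fritsch~\cite{Fri} showed that the ratio is logarithmic even on weighted trees, where he proved
the lower bound $\frac16\log n$.
In contrast, Brandt, Foerster, Maurer, and Wattenhofer~\cite{BFMW} proved that the ratio is at most~2
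on a cycle with one attached path.

\subsection{Our Contribution}

The ladder yields only half of the general upper bound. Is this a weakness of the tour found
in~\cite{HoW}, or is the constant $\frac14$ a property of the ladder? And which other constants can a class of
graphs have? We answer these questions for all minor-closed classes, with arbitrary positive edge lengths.

The \emph{comb} $C_k$ arises from a path on $k$ vertices by attaching a new leaf to every vertex.
The \emph{sun} $S_k$ arises in the same way from a cycle on $k\ge3$ vertices, so it contains $C_k$
(Figure~\ref{fig:graphs}). Theorem~\ref{thm:main} states that the approximation ratio of a minor-closed class is
\begin{itemize}
\item bounded if the class misses some comb,
\item $(\frac14+o(1))\log n$ if it contains all combs but misses some sun, and
\item $(\frac12+o(1))\log n$ if it contains all suns.
\end{itemize}
In the second case we prove the upper bound $\frac14\log n+O(1)$. Ladders have no $S_5$ minor, so
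the instances of~\cite{HoW} are, up to an additive constant, the worst among all weighted ladders.
They remain so among all weighted graphs without an $S_k$ minor, for any fixed $k\ge5$.
Forests also belong to the second case, which closes the gap left by~\cite{Fri} in the leading constant.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
\draw (0,0) -- (4,0);
\foreach \x in {0,...,4} {\draw (\x,0) -- (\x,1); \fill (\x,0) circle(1mm); \fill (\x,1) circle(1mm);}
\draw[step=1cm] (6,0) grid (10,1);
\foreach \x in {6,...,10} {\fill (\x,0) circle(1mm); \fill (\x,1) circle(1mm);}
\begin{scope}[shift={(13,0.4)}]
\foreach \a in {18,90,162,234,306}
 {\draw (\a:1.4) -- (\a:0.7) -- (\a+72:0.7); \fill (\a:0.7) circle(1mm); \fill (\a:1.4) circle(1mm);}
\end{scope}
\end{tikzpicture}
\caption{The comb $C_5$, a ladder, and the sun $S_5$.}
\label{fig:graphs}
\end{figure}

Our lower bounds use the recursion of Fritsch~\cite{Fri}, which like that of~\cite{HoW} descends from~\cite{HuW}.
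We start it from a path with doubling edge lengths, a spacing that also occurs in~\cite{Pri}.
Most of the work lies in the two upper bounds. They use the light spanners of
Borradaile, Le, and Wulff-Nilsen~\cite{BLW}. Balig\'acs, Disser, Heinrich, and Schweitzer~\cite{BDHS}
have applied these spanners to a different algorithm for exploring graphs with an excluded minor.

\section{The Construction of Bad Combs and Suns}\label{sec:lower}

Fix an integer $h\ge1$ and let $w_j:=2^{h+j+1}-1$, so that $w_{j+1}=2w_j+1$.
We define trees $F_j$ that consist of a path, the \emph{spine}, and of leaves attached to it by edges of length $\frac32$.
Each spine vertex $v$ has a position $p(v)$, and the length of a spine edge is the difference of the positions of its ends.
An attached leaf has the position of its neighbor.
We set $\eta(v):=\frac32$ for attached leaves and $\eta(v):=0$ for spine vertices.

The tree $F_0$ is a spine with positions $0,1,3,\ldots,2^h-1$. Its first vertex is $l_0$ and its last vertex is $m_0$.
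To get $F_{j+1}$ take two copies $F_j'$ and $F_j''$ of $F_j$ and add $w_j$ to all positions in $F_j''$.
Join the last spine vertex of $F_j'$ to $l_j''$, attach a new leaf $m_{j+1}$ to $l_j''$, and set $l_{j+1}:=l_j'$.

By induction all positions in $F_j$ lie in $[0,w_j-2^h]$, and $p(m_j)=\frac12(w_j-1)$.
No leaf is attached to $l_j$, and at most one to any other vertex.
There are $2^j(h+1)$ spine vertices and $2^j-1$ attached leaves. For $v$ in $F_j$ let
$$e_j(v):=\eta(v)+\min\left\{p(v)+\tfrac32,\;w_j-p(v)\right\}.$$

\begin{lemma}\label{lem:lower}
If the nearest neighbor rule is started in $l_j$, it meets no ties in $F_j$. Its path through the cities
\begin{itemize}
\item[\rm(a)] ends in $m_j$,
\item[\rm(b)] leaves each city $v\ne m_j$ by a step shorter than $e_j(v)$, and
\item[\rm(c)] has length at least $j\cdot2^{h+j}$.
\end{itemize}
\end{lemma}

\begin{proof}
In $F_0$ the rule follows the spine. For $i<h$ the step from position $2^i-1$ has length $2^i$, which satisfies (b).

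Now consider $F_{j+1}$. Every city outside $F_j'$ has distance at least $e_j(v)$ from a city $v$ of $F_j'$.
By induction the rule therefore first visits $F_j'$ and arrives in $m_j'$.
All remaining cities are reached through $l_j''$, so it goes there by a step of length
$\eta(m_j')+\frac12w_j+\frac12$.
The only unvisited city outside $F_j''$ is now $m_{j+1}$. Its distance from a city $v$ of $F_j''$ is at least
the value $e_j(v)$ computed within this copy. So the rule visits $F_j''$, arrives in $m_j''$, and finally goes to
$m_{j+1}$ by a step of length $\eta(m_j'')+\frac12w_j+1$. This proves (a).

On both copies we have $e_{j+1}\ge e_j$. Together with
$e_{j+1}(m_j')=\eta(m_j')+\frac12w_j+1$ and $e_{j+1}(m_j'')=\eta(m_j'')+\frac12w_j+\frac32$ this gives (b).
Each of the two new steps has length at least $2^{h+j}$, which gives (c).
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For all large $n$ there are a weighted subgraph of a comb and a weighted subgraph of a sun, each with at most $n$ vertices,
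on which the nearest neighbor rule with a suitable start meets no ties and has ratio at least
$$\tfrac14(\log n-\log\log\log n)-O(1)\quad\text{and}\quad\tfrac12(\log n-\log\log\log n)-O(1),$$
respectively.
\end{theorem}

\begin{proof}
Let $h:=\lceil\log\log n\rceil$ and $j:=\lfloor\log(n/(h+2))\rfloor$. Then $F_j$ has at most $n$ vertices and $j\le2^h$.
The tree $F_j$ is a subgraph of a comb. Using each edge twice gives a tour of length at most $2^{h+j+2}(1+2^{-h})$.
By Lemma~\ref{lem:lower} the ratio is at least $\frac j4(1-2^{-h})\ge\frac j4-1$.

Next add an edge that closes the spine to a cycle of length $w_j$. The result is a subgraph of a sun.
The new edge has length at least $2^h\ge2$, so every path that starts in $v$ and uses it has length at least $e_j(v)$.
By Lemma~\ref{lem:lower}(b) the rule makes the same steps as before, with the same lengths and without ties.
Now there is a tour of length at most $w_j+3\cdot2^j\le2^{h+j+1}(1+2^{1-h})$. Hence the ratio is at least $\frac j2-1$.
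\qed
\end{proof}

\section{The Reduction to a Light Subgraph}\label{sec:light}

In this and the next two sections $k\ge3$ is fixed and $G$ is an instance without an $S_k$ minor.
This includes all instances without a $C_k$ minor. Constants hidden in $O(\cdot)$ depend only on $k$.

Let $L$ be the length of an optimum tour and let $v_1,\ldots,v_n$ be the order of an NNR tour.
Set $r(v_i):=d(v_i,v_{i+1})$ for $i<n$ and $r(v_n):=0$.
All distances are at most $L/2$, so the NNR tour has length at most $\sum_v r(v)+L/2$.
If $u$ is visited before $v$, then $r(u)\le d(u,v)$. Thus
\begin{equation}\label{eq:sep}
d(u,v)\ge\min\{r(u),r(v)\}\qquad\text{for all }u\ne v.
\end{equation}
Following an optimum tour, we see that at most $L/s$ cities have $r(v)>s$.
We realize each step by a shortest path in $G$. All vertices of this path except the last one have been visited before,
as they are closer than the last one.

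We need the following result of~\cite{BLW}. For every graph $M$ and every $\varepsilon>0$ there is a constant $c$ such that each
connected weighted graph without an $M$ minor has a spanning subgraph that preserves all distances up to a factor $1+\varepsilon$ and is
at most $c$ times as long as a minimum spanning tree.

Take such a subgraph of $G$ with factor at most~2, and add shortest paths between the consecutive cities of an optimum tour.
As long as the ends of some edge are joined by another path that is not longer, delete this edge.
These deletions change no distances. The resulting graph $H$ has the following properties:
\begin{itemize}
\item[(i)] its total length is $O(L)$, and $d\le d_H\le2d$ on the cities;
\item[(ii)] it contains a closed walk of length $L$ through all cities;
\item[(iii)] every shortest path of $H$ between two cities is an induced path of $H$.
\end{itemize}
We regard the edges of $H$ as line segments. A \emph{point} of $H$ may lie inside an edge, and $d_H$ extends to all points.

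A \emph{node} is a vertex that equals $v_1$ or whose degree in $H$ is not~2.
The nodes cut $H$ into \emph{threads}. These are the paths between two nodes, possibly equal, that have no node in their interior.
A \emph{chord} of a thread $Q$ is an edge of $G$ that joins two inner vertices of $Q$ and does not belong to $Q$.
Its \emph{interval} is the closed part of $Q$ between these two vertices.
We call $Q$ \emph{sparse} if it has no $k$ chords with pairwise disjoint intervals.

\begin{lemma}\label{lem:sparse}
Every thread that has an edge on a cycle of $H$ is sparse. If $G$ has no $C_k$ minor, then all threads are sparse.
\end{lemma}

\begin{proof}
Suppose $Q$ has $k$ chords with disjoint intervals, and replace each of these intervals by its chord.
Each chord bypasses a vertex that is adjacent to its first end. This yields a $C_k$ minor.
A cycle of $H$ through an edge of $Q$ contains all of $Q$, and the same replacement in this cycle yields an $S_k$ minor.
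\qed
\end{proof}

The tour may enter and leave a sparse thread many times. Nevertheless such a thread is cheap.

\begin{lemma}\label{lem:thread}
Let $Q$ be a sparse thread of length $y$. The sum of $r(v)$ over the inner vertices $v$ of $Q$ with $r(v)\le y$ is $O(y)$.
\end{lemma}

\begin{proof}
Parametrize $Q$ by $[0,y]$. A finite family of intervals without $k$ disjoint members can be pierced by $k-1$ points.
So there is a set $A\subseteq[0,y]$ of at most $k+1$ points that contains $0$ and $y$ and meets the interval of every chord.
Let $\delta(x)$ be the distance along $Q$ from $x$ to $A$.
Suppose $v$ is an inner vertex and $vz$ is an edge of $G$ outside $Q$.
Every path from $v$ to $z$ in $H$ reaches an end of $Q$ or traverses the interval of the chord $vz$.
Hence $d_H(v,z)\ge\delta(v)$, and by (i)
\begin{equation}\label{eq:edge}
\text{the edge $vz$ has length at least }\delta(v)/2.
\end{equation}

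Call an inner vertex a \emph{peak} if it is visited after both of its neighbors on $Q$, and a \emph{valley} if it is visited before both.
If an inner vertex $v$ is not a peak, then $r(v)$ is at most the length of the edge of $Q$ to a later neighbor.
No edge is used twice in this way, so these vertices contribute at most $y$. It remains to treat the peaks.

Let $I=[x,x+D]$ be an interval that contains a point with $\delta>5D$. We claim that $I$ contains at most seven peaks.
There is a valley between any two peaks, so it suffices to show that $I$ contains at most six valleys.

We have $\delta>2D$ on $[x-2D,x+3D]$. By~\eqref{eq:edge}, every step of length at most $D$ that starts in $J:=[x-D,x+2D]$ runs along $Q$.
A valley differs from $v_1$, and the step into it ends with an edge from a visited vertex, hence with an edge outside $Q$.
So the step into a valley in $I$ is longer than $D$.
From each such valley follow the tour as long as its steps have length at most $D$, and call this sequence of cities a \emph{run}.
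The runs of different valleys are disjoint.

A run that stays in $J$ ends in $v_n$ or in a city of $J$ with $r>D$. By~\eqref{eq:sep} there are at most four such runs.
If a run first leaves $J$ to the left, then afterwards all vertices in $[x-D,x]$ are visited.
No later run can do the same, as this would require a step longer than $D$. The same holds on the right.
So there are at most six runs, and the claim is proved.

Now let $0<s\le y$ and count the peaks with $r>s$. By~\eqref{eq:sep} at most $2|A|$ of them have $\delta\le s$.
For $i\ge0$ those with $2^is<\delta\le2^{i+1}s$ are covered by $20|A|$ intervals of length $D=2^is/5$.
By the claim there are at most $140|A|$ of them. So $O(1+\log(y/s))$ peaks have $r>s$.
Integrating over $s\in(0,y]$ shows that the peaks with $r\le y$ contribute $O(y)$.
\qed
\end{proof}

Discard the vertices counted in Lemma~\ref{lem:thread} from all sparse threads, and let $X$ be the set of remaining cities. By (i),
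\begin{equation}\label{eq:X}
\text{the NNR tour has length at most }\sum_{v\in X}r(v)+O(L).
\end{equation}
For $s>0$ let $X(s):=\{v\in X: r(v)>s\}$. Let $B(v,s)$ be the set of points $x$ of $H$ with $d_H(v,x)<s/2$.
Finally let $N(y)$ be the number of sparse threads longer than $y$. By (i) we have $\int_0^\infty N(y)\,dy=O(L)$.

\begin{lemma}\label{lem:count}
There are at most $3N(y)$ cities $v\in X(s)$ for which $B(v,s)$ meets a sparse thread longer than $y$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sep} the balls $B(v,s)$ with $v\in X(s)$ are disjoint, and a sparse thread has at most one inner vertex in $X$.
A ball that meets a thread contains one of its ends or is centered at one of its inner vertices.
So each sparse thread meets at most three of the balls.
\qed
\end{proof}

\section{The Upper Bound for an Excluded Comb}

\begin{theorem}\label{thm:comb}
On weighted graphs without a $C_k$ minor the approximation ratio of the nearest neighbor rule is bounded by a constant that depends only on $k$.
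\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sparse} all threads are sparse. Let $v\in X(s)$ and $y:=s/(8k+10)$.
Suppose that all threads meeting $B(v,s)$ have length at most $y$.
Let $P$ be a shortest path in $H$ from $v$ to its successor in the tour. It is longer than $s$.
For $i=1,\ldots,k+1$ it contains a node $b_i$ whose distance from $v$ lies in $[(4i-2)y,(4i-1)y]$.
These nodes lie in $B(v,s)$. At least $k$ of them differ from $v_1$ and so have an edge $b_ic_i$ in $H$ outside $P$.
By (iii) the vertices $c_i$ are not on $P$. They are distinct, because the edges $b_ic_i$ have length at most $y$ and the $b_i$ are at least $3y$ apart.
This gives a $C_k$ minor, a contradiction.

Lemma~\ref{lem:count} now yields $|X(s)|\le3N(s/(8k+10))$. Therefore
$\sum_{v\in X}r(v)=\int_0^\infty|X(s)|\,ds=O(L)$, and~\eqref{eq:X} completes the proof.
\qed
\end{proof}

\section{The Upper Bound for an Excluded Sun}

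We will compare $H$ with a tree of length at most $L/2$. This is where we gain a factor of two over the general upper bound.
The tree is a continuous version of the layering tree used by Chepoi and Dragan~\cite{CD}.

The \emph{level} of a point $x$ of $H$ is $f(x):=d_H(v_1,x)$.
Two points of the same level $t$ are \emph{equivalent} if they are joined by a path in $H$ on which $f\ge t$. We write $[x]$ for the class of $x$.
If we move two equivalent points by the same distance along shortest paths to $v_1$, they remain equivalent.
So a class of level $t$ has a unique \emph{ancestor} at every level in $[0,t]$.
The classes of the cities and their ancestors form a tree $T$ with root $[v_1]$ and at most $n$ leaves.
We measure length in $T$ by the change of level, and \emph{above} means towards the root. Let $\ell$ be the total length of $T$.

\begin{lemma}\label{lem:half}
We have $\ell\le L/2$.
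\end{lemma}

\begin{proof}
The points of $T$ at level $t$ correspond to the components of $\{x:f(x)\ge t\}$ that contain a city.
If $c(t)$ is their number, then $\ell=\int_0^\infty c(t)\,dt$.
The closed walk in (ii) contains $v_1$ and must enter and leave each of these components.
So it passes level $t$ at least $2c(t)$ times, unless $t$ is the level of a city.
Along the walk $f$ changes with speed at most~1. Hence $2\ell\le L$.
\qed
\end{proof}

The \emph{width} $\omega(\tau)$ of a point $\tau$ of $T$ is the diameter of the class $\tau$ with respect to $d_H$.
The triangle inequality gives two properties:
\begin{itemize}
\item[(iv)] if $\tau'$ is the ancestor of $\tau$ at distance $a$, then $\omega(\tau)\le\omega(\tau')+2a$;
\item[(v)] if $\tau$ is an ancestor of $[u]$ at distance $a$ and of $[v]$ at distance $b$, where $u$ and $v$ are cities, then $d(u,v)\le a+b+\omega(\tau)$.
\end{itemize}
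By (iv) the width minus twice the level is monotone along each path to the root. So the width is measurable, and it is at most twice the level and thus at most $L$.

Let $K:=32(4k+1)$. A city $v\in X(s)$ is \emph{$s$-regular} if $B(v,s)$ meets no sparse thread longer than $s/K$.

\begin{lemma}\label{lem:narrow}
If $v$ is $s$-regular, then every ancestor of $[v]$ at distance at most $s/4$ has width at most $s/8$.
\end{lemma}

\begin{proof}
Set $y:=s/K$ and $\lambda:=(4k+1)y=s/32$. Let $P$ be a shortest path in $H$ from $v$ to $v_1$, and let $x$ be a point of $P$ with $d_H(v,x)\le s/4$.
It suffices to show that $d_H(x,x')\le2\lambda$ for all $x'\in[x]$.

Suppose that $d_H(x,x')>2\lambda$. Then $t:=f(x)>\lambda$. Let $x_0$ be the point of $P$ at level $t-\lambda$, let $P_0$ be the part of $P$ between $x$ and $x_0$, and let
$$U:=\{z: d_H(x,z)\le\lambda\text{ and }t-\lambda<f(z)<t\}\subseteq B(v,s).$$
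The set $U$ contains the interior of $P_0$.
Walk from $x$ to $x'$ within $f\ge t$, then along a shortest path to $v_1$, and then along $P$ to $x_0$.
The first and the last part of this walk avoid $U$ because of their levels.
The middle part avoids $U$ as well, since a point $z\in U$ on it would give
$d_H(x,x')\le\lambda+t-f(z)<2\lambda$.
So $P_0$ lies on a cycle $\Gamma$ of $H$ with $\Gamma\cap U\subseteq P_0$.

By Lemma~\ref{lem:sparse} the threads along $P_0$ are sparse, so they have length at most $y$.
Hence for $i=1,\ldots,k$ there is a node $b_i$ on $P_0$ whose distance from $x$ lies in $[(4i-2)y,(4i-1)y]$.
It is an inner vertex of $P$, so it has an edge $b_ic_i$ in $H$ outside $P$.

If this edge is a bridge of $H$, then $c_i$ is not on $\Gamma$ and differs from all other $c_j$.
Otherwise its thread is sparse, so the edge has length at most $y$ and $c_i\in U$.
By (iii) $c_i$ is not on $P$, and hence not on $\Gamma$.
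Two vertices $c_i$ of this second kind are distinct, as the $b_i$ are at least $3y$ apart.
Thus $\Gamma$ and the edges $b_ic_i$ yield an $S_k$ minor, a contradiction.
\qed
\end{proof}

We partition $T$ into \emph{branches}. Initially only the root is covered.
Repeatedly choose a leaf farthest from the covered part, and let the next branch be the path from this leaf up to the covered part, without its top end.
The root is added to the first branch. There are at most $n$ branches, and their lengths satisfy $\ell_1\ge\ell_2\ge\cdots$ and $\sum_i\ell_i=\ell$.
A point with an ancestor on the $i$-th branch has distance at most $\ell_i$ from the top end of that branch.
Let $\mu(a,b)$ be the total length of the set of points of $T$ whose width lies in $[a,b]$.

For $v\in X$ and $s>0$ define
$$g_v(s):=\max\{0,\min\{s,\,r(v)-s\}\}.$$
Direct integration gives $\int_0^\infty g_v(s)\,\frac{ds}s=r(v)\ln2$. By~\eqref{eq:sep},
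\begin{equation}\label{eq:pair}
g_u(s)+g_v(s)\le\min\{2s,\,d(u,v)\}\qquad\text{for distinct }u,v\in X(s).
\end{equation}
Summing~\eqref{eq:pair} along an optimum tour would give a continuous form of the argument in~\cite{RSL}. We sum it along the branches instead.

\begin{lemma}\label{lem:scale}
For all $s,\sigma>0$ we have $2\sum_{v\in X}g_v(s)\le\ell+E_1+E_2+E_3$, where
\begin{align*}
E_1&:=6s\,N(s/K)+2s\,|\{i:\ell_i\ge s/8\}|+\sigma L/s,\\
E_2&:=2\sum_{i\le L/s}\min\{\ell_i,s\}-\frac12\sum_{i>L/s}\ell_i,\\
E_3&:=4\,\mu(\sigma/2,s)-\frac12\,\mu(5s,\infty).
\end{align*}
\end{lemma}

\begin{proof}
Only the cities of $X(s)$ contribute to the left side, and there are at most $L/s$ of them.
By Lemma~\ref{lem:count} those that are not $s$-regular contribute at most $6s\,N(s/K)$.
From now on $u$ and $v$ denote $s$-regular cities.

Let $A_v$ be the set of ancestors of $[v]$ at distance at most $s/4$. These sets are pairwise disjoint.
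Indeed, by Lemma~\ref{lem:narrow} and (v) a common point of $A_u$ and $A_v$ would give $d(u,v)<s$, contradicting~\eqref{eq:sep}.

Call a branch \emph{long} if it has length at least $s/8$.
Since $v$ or its successor in the tour has level greater than $s/2$, the first branch is long.
Let $\pi_v$ be the first point of a long branch on the way from $[v]$ to the root.
Let $a_v$ be its distance from $[v]$, and let $\omega_v:=\omega(\pi_v)$.
If $a_v>0$, then this way arrives at $\pi_v$ along a branch $i$ with $a_v\le\ell_i<s/8$.
So $\pi_v\in A_v$ and $\omega_v\le s/8$. Different cities have different points $\pi_v$ and thus use different branches $i$. Therefore
\begin{equation}\label{eq:a}
\sum_va_v\le\sum_{i\le L/s}\min\{\ell_i,s\}.
\end{equation}

The level of $\pi_v$ is at least $\omega_v/2$, so there is a segment of length $\omega_v/4$ directly above $\pi_v$. It lies in $A_v$.
By (iv) and Lemma~\ref{lem:narrow} all widths on it lie between $\omega_v/2$ and $s/8$.
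Using these disjoint segments for the cities with $\omega_v>\sigma$ we get
\begin{equation}\label{eq:omega}
\sum_v\omega_v\le\sigma L/s+4\,\mu(\sigma/2,s).
\end{equation}

Now order the points $\pi_v$ on each long branch. Suppose $\pi_v$ is the next one above $\pi_u$, at distance $z$. By~\eqref{eq:pair} and (v),
$$g_u(s)+g_v(s)\le\min\{2s,z\}+a_u+a_v+\omega_v.$$
Mark the segment of this branch of length $\min\{2s,z\}$ directly below $\pi_v$.
The marked segments do not overlap. Let $Z$ be their total length.
We sum over all consecutive pairs and add $g_v(s)\le s$ for the lowest and for the highest point on each branch. This gives
\begin{equation}\label{eq:sum}
2\sum_vg_v(s)\le Z+2s\,|\{i:\ell_i\ge s/8\}|+2\sum_va_v+\sum_v\omega_v.
\end{equation}
The marked segments lie on at most $L/s$ branches, so $Z\le\ell-\sum_{i>L/s}\ell_i$.
By (iv) every marked point has width at most $s/8+4s$, so $Z\le\ell-\mu(5s,\infty)$.
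The lemma follows by inserting the average of these two bounds, together with~\eqref{eq:a} and~\eqref{eq:omega}, into~\eqref{eq:sum}.
\qed
\end{proof}

\begin{theorem}\label{thm:sun}
On weighted graphs with $n$ vertices and without an $S_k$ minor the approximation ratio of the nearest neighbor rule is at most
$\frac14\log n+O(1)$, where the additive constant depends only on $k$.
\end{theorem}

\begin{proof}
Let $\alpha:=L/n$. We apply Lemma~\ref{lem:scale} with $\sigma:=\alpha(s/\alpha)^{8/9}$ and integrate over $\alpha\le s\le L$ with respect to $ds/s$.
Since $\int_0^\alpha g_v(s)\frac{ds}s\le\alpha$, the left side yields at least $2\ln2\cdot\sum_{v\in X}r(v)-2L$.
The term $\ell$ yields $\ell\ln n$. We show that each of the other three terms yields at most $O(L)$.

The integral of $E_1$ is at most $6K\int_0^\infty N(y)\,dy+16\ell+9L=O(L)$.

For $E_2$ consider the $i$-th branch. We have $\alpha\le L/i$ and $\ell_i\le L/i$. Its contribution to the integral is therefore at most
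$$2\ell_i\left(1+\ln\frac L{i\ell_i}\right)-\frac{\ell_i}2\ln i
~=~2\ell_i\left(1+\ln\frac L{i^{5/4}\ell_i}\right)~\le~\frac{2L}{i^{5/4}},$$
where we used $1+\ln x\le x$. The sum over all $i$ is $O(L)$.

For $E_3$ consider a point of $T$ of width $\omega$. It is counted in the positive term only if $\omega\le s\le\alpha(2\omega/\alpha)^{9/8}$.
For $\omega<\alpha/2$ this never happens, as $s\ge\alpha$.
It is counted in the negative term for all $s$ with $\alpha\le s\le\omega/5$, and these $s$ satisfy $s\le L$.
So for $\omega\ge\alpha/2$ its contribution per unit of length is at most
$$4\left(\frac98\ln\frac{2\omega}\alpha-\ln\frac\omega\alpha\right)-\frac12\ln\frac\omega{5\alpha}
~=~\frac92\ln2+\frac12\ln5~<~4.$$
Hence the integral of $E_3$ is at most $4\ell$.

With Lemma~\ref{lem:half} we conclude that
$$\sum_{v\in X}r(v)~\le~\frac{\ell\ln n}{2\ln2}+O(L)~\le~\frac L4\log n+O(L),$$
and the theorem follows from~\eqref{eq:X}.
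\qed
\end{proof}

\section{The Classification}

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a minor-closed class that contains a graph with an edge, and allow arbitrary positive edge lengths.
\begin{itemize}
\item[\rm(a)] If $\mathcal G$ misses some comb, then $\rho_{\mathcal G}(n)=O(1)$.
\item[\rm(b)] If $\mathcal G$ contains all combs but misses some sun, then
$$\tfrac14\log n-O(\log\log\log n)~\le~\rho_{\mathcal G}(n)~\le~\tfrac14\log n+O(1).$$
\item[\rm(c)] If $\mathcal G$ contains all suns, then
$$\tfrac12\log n-O(\log\log\log n)~\le~\rho_{\mathcal G}(n)~\le~\tfrac12\log n+1.$$
\end{itemize}
The constants in the upper bounds of {\rm(a)} and {\rm(b)} depend on $\mathcal G$.
\end{theorem}

\begin{proof}
A graph outside $\mathcal G$ is not a minor of any graph in $\mathcal G$.
So the three upper bounds follow from Theorem~\ref{thm:comb}, Theorem~\ref{thm:sun}, and~\cite{RSL}, respectively.
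The lower bounds follow from Theorem~\ref{thm:lower}.
\qed
\end{proof}

As our bad instances have no ties, we also get results for classes that are not minor-closed.

\begin{corollary}
With arbitrary positive edge lengths the following holds.
\begin{itemize}
\item[\rm(a)] The approximation ratio on a family of connected graphs is bounded if and only if some comb is a minor of none of its members.
\item[\rm(b)] On grids with a fixed number of rows the approximation ratio is $O(1)$ for one row, $\frac14\log n+O(1)$ for two rows, and $(\frac12+o(1))\log n$ for three or more rows.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose an instance $F$ from Theorem~\ref{thm:lower} is a minor of a connected graph $G$.
Then the vertices of $G$ can be partitioned into connected sets that represent the vertices of $F$.
For each edge of $F$ give one edge between the corresponding sets the same length.
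Give the edges inside the sets length $\varepsilon$, and make all other edges longer than the total length of $F$.
As $\varepsilon\to0$ the distances tend to those of $F$.
There are no ties in $F$, so for small $\varepsilon$ the rule visits the sets one after the other in the same order as in $F$.
Hence the lower bound for $F$ carries over to $G$. Together with Theorem~\ref{thm:comb} this proves (a) and the case of one row.

The sun $S_m$ is a minor of the $3\times(m+2)$ grid: take the boundary cycle and use the inner vertices as leaves.
With~\cite{RSL} this settles three or more rows.

For two rows the lower bound is proved in~\cite{HoW}. The upper bound follows from Theorem~\ref{thm:sun} once we know that a ladder has no $S_5$ minor.
As $S_5$ has maximum degree~3, such a minor would give a subdivision of $S_5$, and thus a cycle in which five vertices have a neighbor outside the cycle.
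But every cycle of a ladder bounds a rectangle, and only its four corners can have such a neighbor.
\qed
\end{proof}

\section{Comments}

Case (a) of Theorem~\ref{thm:main} covers the minors of wheels and the graphs whose paths have a bounded number of edges.
Case (b) covers the forests and the graphs whose cycles have a bounded number of edges.
Case (c) already occurs for graphs with at most one cycle, and hence for outerplanar and for planar graphs.

The freedom to choose the edge lengths is needed for the lower bounds. On a tree with unit edge lengths the nearest neighbor rule performs a
depth-first search and finds an optimum tour. Our upper bounds apply to graphic instances as well, but a classification for these
would need other excluded minors.

The bounds in cases (b) and (c) leave an additive gap of $O(\log\log\log n)$. We close it only for those classes in case (b) that contain all ladders.
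We have not tried to optimize the dependence on $k$ in Theorems~\ref{thm:comb} and~\ref{thm:sun}.

\end{document}
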